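# Learning Once for All Uncertainty Levels in Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free algorithms for robust Markov decision processes (RMDPs) take the uncertainty level $\sigma$ as an input, although $\sigma$ measures a sim-to-real gap that is seldom known while the data are collected. A model-based learner can choose $\sigma$ afterwards, but it must keep the model. We study how much has to be remembered.

Consider a $\gamma$-discounted RMDP with total variation (TV) uncertainty, observed along a single trajectory. For a known level, the minimax number of samples per state-action pair is
$$N\asymp\frac{1}{\varepsilon^2(1-\gamma)^2\max\{1-\gamma,\sigma\}}.$$
We give an algorithm that is not told $\sigma$, runs at the minimax sample size for the smallest level of interest, and uses $\widetilde O(m)$ words of memory per pair. Once $\sigma$ is announced, $\widetilde O(N/m^2)$ further samples per pair yield an $\varepsilon$-accurate Q-function and an $\varepsilon$-optimal policy. We prove a matching lower bound over an explicit range of $m$, valid even for a learner that knew the nominal kernel before compressing it.

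With $m=N^{1/3}$, no further samples are needed: one pass solves the RMDPs of all levels. For large state spaces and few actions, and under a mild condition on the horizon, this memory is optimal up to logarithms and a factor $\max\{1-\gamma,\sigma\}^{-1/3}$.

## 1 Introduction

Reinforcement learning (RL) algorithms are commonly classified by what they remember. With $S$ states and $A$ actions, a model-based method keeps up to $S^2A$ transition probabilities, while a model-free method keeps a few tables of size $SA$ (Strehl et al., 2006). For one fixed standard task and small target error, the smaller memory costs essentially no samples (Sidford et al., 2018; Wainwright, 2019).

Distributionally robust RL protects a policy against all transition kernels within distance $\sigma$ of the nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005). For the TV distance, Shi et al. (2023) found the minimax sample complexity using a model-based method. Jiao and Li (2026) showed that $O(SA)$ memory and a single trajectory suffice, at an extra factor $1/(1-\gamma)$ in samples. Their algorithm resamples each transition at a quantile determined by $\sigma$, and then discards it.

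### 1.1 Challenges

The level $\sigma$ describes the deployment environment. Nominal data carry no information about it, and it may differ between deployments. A learner that discards its data has therefore committed to a parameter it cannot estimate.

There are two direct remedies. One is to keep all $N$ samples of every pair. The other is to run a model-free algorithm on a grid of levels, which takes about $1/((1-\gamma)\varepsilon)$ tables. This leads to our question:

> How much must a learner remember so that the uncertainty level can be chosen after the data are gone, and how many new samples does it need if it remembers less?

The natural way to save memory is to interpolate between a few levels. There are two obstacles. First, the agent's maximum and nature's minimum can together make the value oscillate in $\sigma$ around its trend, so convexity is not available. Second, the worst-case kernel depends on a quantile that can jump as $\sigma$ varies, and a small sample cannot locate the jump.

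### 1.2 Contributions

- **An inverse-square law.** With $\widetilde O(mSA)$ memory, learning without $\sigma$ divides the later sample cost by $m^2$ (Theorem 1). The guarantee covers the Q-function and the policy, for all levels simultaneously.
- **A matching lower bound.** No summary of $mSA$ bits does better, however it is computed (Theorem 2). In the stated range the two bounds agree, up to logarithms, in $S$, $A$, $\gamma$, $\sigma$, $\varepsilon$ and $m$.
- **A cube-root summary.** Keeping $\widetilde O(N^{1/3})$ words per pair answers every level with no new data (Corollary 1).
- **Model-free adaptation.** The second phase can also run in $O(SA)$ additional memory, at an additive burn-in cost (Theorem 3).

### 1.3 Related Works

The finite-sample results for robust RL that we know of treat one given level. This includes model-based analyses (Shi et al., 2023; Yang et al., 2026; Wang et al., 2026) and memory-efficient algorithms (Yang et al., 2023; Wang et al., 2024; Wang and Zhang, 2026). The closest work is Jiao and Li (2026), whose setting and quantile bisection we adopt.

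| Method | Memory | Samples before $\sigma$ is known | Samples after |
|---|---|---|---|
| Jiao and Li (2026) | $1$ | not used | $N/(1-\gamma)$ |
| The same, on a grid of levels | $1/((1-\gamma)\varepsilon)$ | $N/(1-\gamma)$ | $0$ |
| Shi et al. (2023) | $\min\{S,N\}$ | $N$ | $0$ |
| **Theorem 1** | $m$ | $N$ | $N/m^2$ |
| **Corollary 1** | $N^{1/3}$ | $N$ | $0$ |
| **Theorem 2** (lower bound) | $m$ | unlimited | $N/m^2$ |

*Table 1: Costs per state-action pair for levels of a given order, omitting logarithms and mixing terms.*

Reusing experience across tasks is also the aim of successor features (Barreto et al., 2017). Richens et al. (2025) show that an agent competent at sufficiently many goals must encode a model. We quantify this effect for a family with one scalar parameter.

Several of our tools are borrowed. Variance reduction and monotone sweeps come from Sidford et al. (2018) and Wainwright (2019). Correcting a coarse model with accurate evaluations appears in Rakhsha et al. (2022). We use the leave-one-out method of Agarwal et al. (2020), and a self-bounding total-variance argument in the line of Azar et al. (2013) and Li et al. (2024); see also Zurek and Chen (2026). The balance behind the cube root is familiar from the metric entropy of convex hulls (Ball and Pajor, 1990). Our lower bound ends with the standard argument for the index problem (Kremer et al., 1999).

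**Notation and paper organization.** All unmarked norms are sup norms, $x\wedge y=\min\{x,y\}$, and vector operations are entrywise. The letter $C$ denotes universal constants, and $\widetilde O$ hides logarithms. Section 2 formulates the problem, Section 3 gives the algorithm, and Section 4 states the results. Section 5 proves the upper bound, and Section 6 discusses what remains open. The other proofs are in the appendix.

## 2 Problem formulation

**Robust MDPs.** Let $\gamma\in[1/2,1)$, let the rewards $r(s,a)\in[0,1]$ be known, and let $P^0$ be the unknown nominal kernel. At level $\sigma\in[0,1]$, nature may replace each row $P^0_{s,a}$ by any distribution on the state space within TV distance $\sigma$. Write $V^{\pi,\sigma}$ for the worst-case value of a deterministic policy $\pi$. The optimal values satisfy
$$Q^{\star,\sigma}(s,a)=r(s,a)+\gamma\min_{P:\ \mathsf{TV}(P,P^0_{s,a})\le\sigma}PV^{\star,\sigma},\qquad V^{\star,\sigma}=\max_aQ^{\star,\sigma}(\cdot,a).\tag{1}$$
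Define
$$H_\sigma=\frac1{1-\gamma(1-\sigma)}\asymp\frac1{\max\{1-\gamma,\sigma\}},\qquad N_\sigma=\frac{H_\sigma}{(1-\gamma)^2\varepsilon^2}.\tag{2}$$
For small $\varepsilon$ and $\sigma$ bounded away from one, $SAN_\sigma$ is the minimax sample complexity up to logarithms (Shi et al., 2023).

**Sampling mechanism.** The learner observes one trajectory of a fixed behavior policy under $P^0$. The state-action chain is uniformly ergodic, with mixing time $t_{\mathsf{mix}}$ and smallest stationary probability $\mu_{\mathsf{min}}>0$.

We use Lemma 8 of Li et al. (2021). If $T\ge443\,t_{\mathsf{mix}}\mu_{\mathsf{min}}^{-1}\log(4SA/\delta)$, then from any starting point, with probability at least $1-\delta$, every pair is visited at least $T\mu_{\mathsf{min}}/2$ times in $T$ steps.

**Goal.** In *Phase I* the learner knows only a lower bound $\underline\sigma\ge0$ on the level. It reads $T_1$ transitions using bounded memory. In *Phase II* it is given $\sigma\in[\underline\sigma,1]$ and reads $T_2$ more transitions. It must return $\widehat Q$ and $\widehat\pi$ with
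$$\|\widehat Q-Q^{\star,\sigma}\|\le\varepsilon,\qquad\|V^{\widehat\pi,\sigma}-V^{\star,\sigma}\|\le\varepsilon.\tag{3}$$
A word of memory holds a state or a number of logarithmic precision.

## 3 Algorithm

### 3.1 Ideal recentering construction

Nature removes mass $\sigma$ from the best successors and sends it to the worst state. We keep track of the removal only. Define the trimmed expectation
$$\rho^\sigma_{s,a}(U)=\min\{RU:\ 0\le R\le P^0_{s,a},\ R\mathbf 1=1-\sigma\}=\max_\tau\{P^0_{s,a}(U\wedge\tau)-\sigma\tau\}.\tag{4}$$
It is monotone, and adding a constant $x$ to $U$ adds $(1-\sigma)x$. Hence there is a unique solution of
$$q^\sigma=r+\gamma\rho^\sigma(W^\sigma),\qquad W^\sigma=\max_aq^\sigma(\cdot,a).\tag{5}$$
Define $W^{\pi,\sigma}$ in the same way for a fixed policy. These quantities differ from the robust values by explicit constants, and are 1-Lipschitz in $H_\sigma$ (Lemma 1).

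Suppose an *anchor* $\overline W$ is within $O(\Delta)$ of $U$, and a number $t$ is within $O(\Delta)$ of the best $\tau$ in (4). Then
$$P^0(U\wedge\tau)=P^0(\overline W\wedge t)+P^0(U\wedge\tau-\overline W\wedge t).$$
The first term can be recorded in advance. The integrand of the second has size $O(\Delta)$, so few samples are needed to estimate it.

With $m$ anchors we can take $\Delta\asymp H_\sigma/m$. Recording $m$ thresholds for each anchor would cost $m^2$ words per pair. However, the relevant threshold essentially decreases with $\sigma$, so only $O(m)$ combinations are needed.

### 3.2 Proposed algorithm

Let $\eta=c(1-\gamma)\varepsilon$ for a small universal constant $c$, and let $\iota=\log(SA/(\delta\eta))$.

**Blocks and cells.** For $h=H_{\underline\sigma},H_{\underline\sigma}/2,\dots$ with $h\ge1$, *block* $h$ consists of the levels with $h/2\le H_\sigma\le h$. Split it into $m$ cells by levels $\sigma_0\le\dots\le\sigma_m$ with equally spaced horizons. Put $\Delta=h/m$.

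**Rounds.** A *round of size $n$* follows the trajectory until every pair has been visited $n$ times. Write $\widehat P_{s,a}$ for the empirical law of the first $n$ successors of $(s,a)$. For a function $f$ fixed before the round, $\widehat P_{s,a}f$ is a running average and takes one word. A round has *precision $\kappa$* if its size is $\lceil C\iota h/\kappa^2\rceil$. A *long round* has precision $\eta$.

Below, the thresholds $t,\tau$ and the averages $g$ depend on $(s,a)$.

**Bracket$(V,\sigma,w)$.** For each pair, bisect $[-3h,3h]$, using one long round per step. Keep the upper half if $\widehat P(V>\text{midpoint})>\sigma$, and the lower half otherwise. When the length is at most $w$, return the right endpoint.

**Sweep$(V,\sigma,w,t,g)$.** Start from $U=V+2w$. Repeat the following $\lceil3h\rceil$ times, each time with a new round of size $\lceil C\iota h^2\rceil$:
$$q\leftarrow r+\gamma\max_\tau\{g+\widehat P(U\wedge\tau-V\wedge t)-\sigma\tau\},\qquad U\leftarrow U\wedge\max_aq(\cdot,a).\tag{6}$$
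Here $\tau$ ranges over a grid of mesh $w/200$ on $[t-4w,t+3w]$. Return $U$.

**Algorithm 1 (Phase I).** Treat the blocks in turn. Within a block, all indices $j$ share the same rounds.

1. For each $j$, start from $V=0$ and $w=h$, and run the following stage: set $t=\mathrm{Bracket}(V,\sigma_j,w)$; compute $g=\widehat P(V\wedge t)$ in a long round; set $V\leftarrow\mathrm{Sweep}(V,\sigma_j,w,t,g)$; halve $w$. Repeat until $w\le\Delta$, and call the result $\overline W_j$.
2. Set $t_j=\mathrm{Bracket}(\overline W_j,\sigma_j,\Delta)$. For $j=0,\dots,m-1$ in order, replace $t_{j+1}$ by $t_{j+1}\wedge(t_j+3\Delta)$.
3. The *ladder* of cell $j$ has rungs $t_j,t_j-\Delta,t_j-2\Delta,\dots$, ending with the first that is at most $t_{j+1}-3\Delta$. In one long round, record $\widehat P(\overline W_j\wedge t)$ and $\widehat P(\overline W_j>t)$ for every rung $t$.

**Algorithm 2 (Phase II).**

1. Round $\sigma$ to one of $O(1/\eta)$ fixed levels in its block, changing $H_\sigma$ by at most $\eta h$. Let $[\sigma_j,\sigma_{j+1}]$ be its cell, and put $\overline W=\overline W_j$.
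2. For each pair, descend the ladder as long as the next rung has recorded frequency at most $\sigma$. Let $t$ be the rung reached and $g$ its recorded average.
3. Keep the samples of one round of precision $m\eta$. Define
$$\widehat\rho(U)=\max_{t-4\Delta\le\tau\le t+3\Delta}\{g+\widehat P(U\wedge\tau-\overline W\wedge t)-\sigma\tau\}.$$
4. Solve the $\gamma$-contractive equation
$$\widehat q=r+\gamma\widehat\rho(\widehat W),\qquad\widehat W=\mathsf{clip}\big(\max_a\widehat q(\cdot,a)\big),\tag{7}$$
where $\mathsf{clip}$ projects onto $[\overline W-3\Delta,\overline W+3\Delta]$.
5. Return the greedy policy $\widehat\pi$ of $\widehat q$, and $\widehat Q=\widehat q+\frac{\gamma\sigma}{1-\gamma}\min_s\widehat W(s)$ with the unrounded $\sigma$.

## 4 Main results

### 4.1 Main results: memory and sample complexity

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and let $m$ be an integer with $1\le m\le\frac1{(1-\gamma)\varepsilon}$. Algorithm 1 uses $O(mSA\log(2H_{\underline\sigma}))$ words. With probability at least $1-\delta$, simultaneously for all $\sigma\in[\underline\sigma,1]$, Algorithm 2 achieves (3), and*
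$$T_1\le C\iota^3\,\frac{N_{\underline\sigma}+H_{\underline\sigma}t_{\mathsf{mix}}}{\mu_{\mathsf{min}}},\qquad T_2\le C\iota\,\frac{N_\sigma/m^2+t_{\mathsf{mix}}}{\mu_{\mathsf{min}}}.\tag{8}$$

The samples of Phase II can be collected before $\sigma$ is known and then stored. Taking $m=\lfloor N_{\underline\sigma}^{1/3}\rfloor$ gives the following.

**Corollary 1.** *One pass over $\widetilde O((N_{\underline\sigma}+H_{\underline\sigma}t_{\mathsf{mix}})/\mu_{\mathsf{min}})$ transitions, using $\widetilde O(SAN_{\underline\sigma}^{1/3})$ words, suffices to achieve (3) for every $\sigma\in[\underline\sigma,1]$ with probability at least $1-\delta$.*

**Sample complexity.** The leading term of $T_1$ is the minimax cost of the single level $\underline\sigma$. It is smaller by a factor $1/(1-\gamma)$ than the bound of Jiao and Li (2026) for that level. Under synchronous sampling the same proofs apply, with $SA$ in place of $1/\mu_{\mathsf{min}}$ and no mixing terms.

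### 4.2 A matching lower bound

**Theorem 2.** *There is a universal constant $c_0>0$ with the following property. Let $A\ge2$ and $\underline\sigma\ge1-\gamma$, and let $m$ be an integer with*
$$1\le m\le c_0\min\left\{\frac1{((1-\gamma)\varepsilon)^{2/3}},\ \frac1{A(1-\gamma)\varepsilon},\ \frac S{A+\log S},\ 2^{c_0/\underline\sigma}\right\}.\tag{9}$$
*There is a family of nominal kernels, with common rewards and $\mu_{\mathsf{min}}\ge c_0/(SA\log(2m))$ and $t_{\mathsf{mix}}\le1/(c_0\underline\sigma)$ under the uniform behavior policy, for which the following holds.*

*Suppose a learner retains at most $mSA$ bits from Phase I, computed in any way from $P^0$. Suppose that, for every kernel in the family and every $\sigma\in[\underline\sigma,2\underline\sigma]$, it returns an $\varepsilon$-optimal policy with probability at least $2/3$ after at most $T_2$ further transitions. Then*
$$T_2\ge c_0\,SAN_{\underline\sigma}/m^2.$$
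*For $\underline\sigma=1-\gamma$, the same statement holds for learners that return only an $\varepsilon$-accurate Q-function.*

On this family, (8) gives $T_2=\widetilde O(SAN_{\underline\sigma}/m^2)$, so the bounds match. The case $\underline\sigma<1-\gamma$ is covered by restricting to levels of order $1-\gamma$. Within the range (9), a learner with $\widetilde O(SA)$ memory thus gains at most logarithmic factors from any amount of earlier experience.

**Memory without new samples.** Setting $T_2=0$ shows that the right side of (9), if it is at least one, bounds the number of bits per pair from below, up to a constant. When its first term is the smallest, Corollary 1 is optimal up to $H_{\underline\sigma}^{1/3}$ and logarithms. In particular, it is optimal up to logarithms when $1/\underline\sigma$ is also polylogarithmic.

For bounded $A$, $1/\underline\sigma\ge C\log S$ and small $\varepsilon$, the lower bound is $\Omega(S^2/\log S)$ bits. One postponed scalar can therefore force the learner to keep essentially a full model.

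### 4.3 Extension: a model-free second phase

Algorithm 2 holds its new samples in memory. This can be avoided.

**Theorem 3.** *In Theorem 1, Phase II can be replaced by a procedure that uses $O(SA)$ additional words. For any given $\sigma\ge\underline\sigma$, it achieves (3) with probability at least $1-\delta$ and*
$$T_2=\widetilde O\left(\frac{N_\sigma/m^2+H_\sigma^3+H_\sigma t_{\mathsf{mix}}}{\mu_{\mathsf{min}}}\right).$$

The term $H_\sigma^3$ is dominated whenever $m\le1/(H_\sigma(1-\gamma)\varepsilon)$.

## 5 Analysis

### 5.1 Notations

Fix a block $h$ and a level $\sigma$ in it. Write $W=W^\sigma$, $H=H_\sigma$ and $\rho=\rho^\sigma$, and let $\pi^\star$ be greedy for $q^\sigma$. We have
$$\sigma\le4/h,\qquad m\eta\le c,\qquad h\eta\le c.$$
In the error bounds, $C$ does not depend on $c$, which is chosen last.

Let $\mathsf{Var}(f)(s,a)$ be the variance of $f$ under $P^0_{s,a}$. Define the Bellman residual
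$$\mathsf{res}_U(s,a)=r(s,a)+\gamma\rho_{s,a}(U)-U(s).$$

**Concentration.** Generate the trajectory from independent lists of successors, one for each pair and round. Given the past, the samples of a round are then i.i.d. within each pair and independent across pairs. For fixed $f$ with $\|f\|\le B$ and a round of precision $\kappa\le1$, Bernstein's inequality and the AM–GM inequality give
$$|(\widehat P-P^0)f|\le\kappa\big(\mathsf{Var}(f)/B+B/h\big).\tag{10}$$
We use polynomially many such bounds in $SA$ and $1/\eta$. By the choice of $\iota$, they and the bounds on round lengths all hold with probability at least $1-\delta$. We work on this event.

**Brackets.** Let $\zeta=10\eta/h$. Apply (10) to an indicator in a long round. An observed frequency at most $\sigma$ implies a probability at most $\sigma+\zeta$, and a frequency above $\sigma$ implies a probability at least $\sigma-\zeta$. Hence, if $\|V\|\le2h$, Bracket returns $t$ with
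$$P^0(V>t)\le\sigma+\zeta,\qquad P^0(V>t-w)\ge\sigma-\zeta.\tag{11}$$

**Accumulated errors.** A *stopped kernel* $K$ is specified by a policy $\pi$ and a set $Z$ of states. Its rows vanish outside $Z$. For $s\in Z$, its row is $\gamma R$ for some $R$ feasible in (4) at $(s,\pi(s))$.

For a table $d\ge0$, put $d^\pi(s)=d(s,\pi(s))\mathbf 1\{s\in Z\}$ and
$$\|d\|_K=\|(I-K)^{-1}d^\pi\|.$$
Then $\|1\|_K\le H$, and $x\le Kx+d^\pi$ implies $x\le\|d\|_K$.

### 5.2 Key lemmas

The following lemmas are proved in Appendix A.

**Lemma 1.** *The two expressions in (4) agree, and a maximizing $\tau$ lies in $[\min U,\max U]$. For any real rewards,*
$$V^{\pi,\sigma}=W^{\pi,\sigma}+\tfrac{\gamma\sigma}{1-\gamma}\min W^{\pi,\sigma},\qquad Q^{\star,\sigma}=q^\sigma+\tfrac{\gamma\sigma}{1-\gamma}\min W^\sigma.$$
*For rewards in $[0,1]$, the quantities $W^{\pi,\sigma}$, $W^\sigma$ and $q^\sigma$ lie in $[0,H_\sigma]$ and are 1-Lipschitz functions of $H_\sigma$.*

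The next lemma shows that a bracket localizes the threshold even when the quantile jumps.

**Lemma 2.** *Suppose (11) holds and $\|V\|,|t|,w\le Ch$. Then*
$$\max_{t-4w\le\tau\le t+3w}\{P^0(U\wedge\tau)-\sigma\tau\}\ge\rho(U)-C\eta\quad\text{whenever }\|U-V\|\le3w.\tag{12}$$

The third lemma bounds the total variance of a difference of two value functions by the square of its size, with no horizon factor.

**Lemma 3.** *Let $K$ be a stopped kernel and $d\ge0$. Suppose $\|U-U'\|\le B$, and $\mathsf{res}_U-\mathsf{res}_{U'}\ge-d$ along $\pi$ on $Z$. Then*
$$\|\mathsf{Var}(U-U')\|_K\le12B^2+4B\|d\|_K.$$
*In particular, $\|\mathsf{Var}(W)\|_K\le12h^2$.*

**Lemma 4.** *Let $\|V-W\|\le w$ and $C_*\eta h\le w\le2h$, for a large constant $C_*$, and assume (12). Put $\xi=\gamma(g-P^0(V\wedge t))$. Suppose the solution $\widetilde W$ of (5) with rewards $r+\xi$ satisfies $\|\widetilde W-W\|\le w/8$. Then the output of Sweep satisfies*
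$$\|U-W\|\le w/2,\qquad\mathsf{res}_U\le w/(8h)+|\xi|.$$

Call $\overline W$ a *good anchor* if
$$\|\overline W-W\|\le2\Delta,\qquad\mathsf{res}_{\overline W}\le C\Delta/h+C\eta\,\mathsf{Var}(W)/h.\tag{13}$$
For $\|U-\overline W\|\le3\Delta$, define
$$b_U=1+\frac{\mathsf{Var}(W)}h+\frac h{\Delta^2}\Big[\mathsf{Var}(U-\overline W)+\mathsf{Var}(U-W)+\mathsf{Var}(W-\overline W)\Big].$$

**Lemma 5.** *Let $\overline W$ be a good anchor and $\|U-\overline W\|\le3\Delta$. Let $\eta\le\kappa\le c_1/m$, for a small constant $c_1$.*

*(a) If $\mathsf{res}_U\ge-\kappa b_U$ along a policy $\pi$, then $W^{\pi,\sigma}\ge U-C\kappa h$.*

*(b) Suppose $U=\mathsf{clip}(\max_aq)$ and $|q-r-\gamma\rho(U)|\le\kappa b_U$. Then $U=\max_aq$, and both $\|U-W\|$ and $\|q-q^\sigma\|$ are at most $C\kappa h$.*

### 5.3 Proof of Theorem 1

**Step 1: the anchors are good.** Consider a stage of Algorithm 1 at level $\sigma=\sigma_j$, and assume $\|V-W\|\le w$. This holds initially. We have $w\ge\Delta\ge\eta h/c$, and Lemma 2 gives (12).

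Truncation does not increase variance, so (10) gives
$$|\xi|\le C\eta\big(1+\mathsf{Var}(W)/h+w^2/h\big).$$
Subtract the Bellman equations for $\widetilde W$ and $W$, using a greedy policy for one and the minimizers in (4) for the other. This bounds each of $\pm(\widetilde W-W)$ by $\||\xi|\|_K$ for some stopped kernel $K$. By Lemma 3,
$$\|\widetilde W-W\|\le C\eta(h+w^2)\le Ccw\le w/8.$$
Lemma 4 therefore continues the induction. The last stage has $w\le2\Delta$. Hence $\|\overline W_j-W^{\sigma_j}\|\le\Delta$, and the second bound in (13) holds at level $\sigma_j$.

Now let $\sigma\in[\sigma_j,\sigma_{j+1}]$. Lemma 1 gives $\|W^\sigma-W^{\sigma_j}\|\le\Delta$, so
$$\mathsf{Var}(W^{\sigma_j})\le2\mathsf{Var}(W^\sigma)+2\Delta^2.$$
Also $|\sigma-\sigma_j|\le8\Delta/h^2$, so changing the level changes $\rho(\overline W_j)$ by at most $C\Delta/h$. Since $\eta\Delta\le1$, the anchor $\overline W_j$ is good throughout its cell.

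**Step 2: the ladders are short and contain a bracket.** Adjacent anchors differ by at most $3\Delta$. Thus
$$P^0(\overline W_{j+1}>t_j+3\Delta)\le P^0(\overline W_j>t_j)\le\sigma_{j+1}+\zeta.$$
Lowering a threshold preserves the second inequality in (11). So each $t_j$ still satisfies (11) after the replacements in Algorithm 1.

After these replacements, $t_j-t_{j+1}+3\Delta\ge0$. The total number of rungs for a pair is therefore at most
$$\sum_{j<m}\Big(2+\frac{t_j-t_{j+1}+3\Delta}\Delta\Big)\le5m+\frac{6h}\Delta=11m.$$

Fix $\sigma$ in cell $j$. The top rung satisfies the first inequality in (11). The bottom rung $t$ satisfies the second, because
$$P^0(\overline W_j>t-\Delta)\ge P^0(\overline W_{j+1}>t_{j+1}-\Delta)\ge\sigma-\zeta.$$
In all other cases the recorded frequencies supply the required inequality. The rung selected by Algorithm 2 thus satisfies (11) with $V=\overline W$ and $w=\Delta$. By (10), its average obeys
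$$|g-P^0(\overline W\wedge t)|\le C\eta\big(1+\mathsf{Var}(\overline W)/h\big).\tag{14}$$

**Step 3: the error from the new samples.** Condition on Phase I and fix a rounded level. For a state $s$ and a number $u$ in its clipping interval, let $U^{s,u}$ solve (7) with the equation at $s$ replaced by $U(s)=u$.

This vector is independent of the new samples drawn at $s$. By contraction it is 1-Lipschitz in $u$, and by uniqueness $\widehat W=U^{s,\widehat W(s)}$.

For $U=U^{s,u}$ and $\tau\in[t-4\Delta,t+3\Delta]$, write $U\wedge\tau-\overline W\wedge t=f-k_\tau$, where
$$f=U\wedge(t+3\Delta)-\overline W\wedge t,\qquad k_\tau=U\wedge(t+3\Delta)-U\wedge\tau.$$
Here $|f|\le3\Delta$ and $0\le k_\tau\le7\Delta$. Apply (10) with precision $m\eta$ on grids of mesh $\eta$ in $u$ and $\tau$. By Lipschitz continuity, at $U=\widehat W$ and for every $\tau$,
$$|(\widehat P-P^0)f|\le C\eta\Big(1+\frac{h\,\mathsf{Var}(f)}{\Delta^2}\Big),\qquad|(\widehat P-P^0)k_\tau|\le Cm\eta\,P^0k_\tau+C\eta.\tag{15}$$

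We have $f=\widehat W-\overline W$ outside the event $\{\overline W>t\}$, whose probability is at most $C/h$. Hence
$$\mathsf{Var}(f)\le2\mathsf{Var}(\widehat W-\overline W)+C\Delta^2/h.$$

The part of the objective that depends on $\tau$ is $\sigma(t+3\Delta-\tau)-Pk_\tau$, with $P=P^0$ or $P=\widehat P$. It vanishes at the right endpoint, so a maximizer satisfies $Pk_\tau\le7\sigma\Delta\le28/m$. By (15) and $m\eta\le c$, both maximizers have $P^0k_\tau\le C/m$. The two maxima therefore differ by at most $C\eta$.

Combining these bounds with (14) and Lemma 2 gives
$$|\widehat q-r-\gamma\rho(\widehat W)|\le C\eta\,b_{\widehat W}.$$

**Step 4: combining the bounds.** Apply Lemma 5(b), and then Lemma 5(a), with $\kappa=C\eta$. This gives
$$\|\widehat W-W\|+\|\widehat q-q^\sigma\|+\|W^{\widehat\pi,\sigma}-W\|\le C\eta h.$$
The union bound covers all rounded levels, and Lemma 1 extends the estimate to the unrounded ones. Passing to robust values multiplies the errors by at most
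$$1+\frac{\gamma\sigma}{1-\gamma}=\frac1{(1-\gamma)H}.$$
They are then at most $C\eta/(1-\gamma)\le\varepsilon$.

Each block uses $O(mSA)$ words. Its Phase I consists of $O(\log^2(2m))$ long rounds and $O(h\log(2m))$ rounds of size $O(\iota h^2)$. A round of size $n$ lasts at most $C(n+\iota t_{\mathsf{mix}})/\mu_{\mathsf{min}}$ steps. Since $h^3\le h/\eta^2$, summing over the blocks gives the bound on $T_1$. Phase II is one round of precision $m\eta$, which gives the bound on $T_2$. ∎

## 6 Discussions

We have determined how memory trades against new samples when the uncertainty level is announced late, over the range (9). Three questions remain open.

First, for learners that use no new samples, our bounds differ by a factor $H_{\underline\sigma}^{1/3}$ even in the main regime. Second, Theorem 2 concerns sampling that does not depend on $\sigma$, such as the trajectory of a fixed behavior policy. We have not proved it for a learner that queries a simulator after learning $\sigma$. Third, the analysis uses the fact that a TV adversary changes only $O(1/H_\sigma)$ of the mass in each row. KL and $\chi^2$ sets lack this property and may obey a different law.

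## Appendix A. Proof of key lemmas

### A.1 Proof of Lemma 1

For feasible $R$ and any $\tau$,
$$RU\ge R(U\wedge\tau)\ge P^0(U\wedge\tau)-\sigma\tau.$$
Equality holds when $R$ removes mass $\sigma$ from the largest values of $U$ and $\tau$ is the corresponding quantile. This proves (4).

Every distribution in the TV ball dominates some feasible $R$. Conversely, adding mass $\sigma$ to $R$ at a minimizer of $U$ gives a member of the ball. So the minimum of $PU$ over the ball equals $\rho(U)+\sigma\min U$, as in Iyengar (2005) and Jiao and Li (2026). Substituting into (1), and into its analogue for a fixed policy, verifies both identities.

The range $[0,H_\sigma]$ follows from monotonicity. By (4), $|\rho^\sigma(U)-\rho^{\sigma'}(U)|\le|\sigma-\sigma'|\,\|U\|$. Contraction then gives
$$\|W^\sigma-W^{\sigma'}\|\le\|q^\sigma-q^{\sigma'}\|\le\gamma|\sigma-\sigma'|H_\sigma H_{\sigma'}=|H_\sigma-H_{\sigma'}|.$$
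The same argument applies to a fixed policy. ∎

### A.2 Proof of Lemma 2

The objective is concave in $\tau$, with right derivative $P^0(U>\tau)-\sigma$. By (11), this derivative is at most $\zeta$ to the right of the window and at least $-\zeta$ to its left. A global maximizer lies within $Ch$ of the window. The loss is thus at most $Ch\zeta\le C\eta$. ∎

### A.3 Proof of Lemma 3

For feasible $R$, the vector $P^0-\gamma R$ is nonnegative and has mass $1/H$. Using the minimizer for $U'$ in (4),
$$\gamma\rho(U)-\gamma\rho(U')\le P^0(U-U')+B/H.$$
Put $f=U-U'+B\in[0,2B]$. Along $\pi$ on $Z$ we obtain $P^0f\ge f(s)-d-B/H$. Therefore
$$\mathsf{Var}(f)\le P^0f^2-f(s)^2-2f(s)\big(P^0f-f(s)\big)\le(Kf^2-f^2)(s)+\frac{8B^2}H+4Bd.$$

Restrict this inequality to $Z$ and apply $(I-K)^{-1}$. The first term contributes $-f^2+(I-K)^{-1}(\mathbf 1_{Z^c}f^2)$. This is at most $4B^2$, because $\mathbf 1_{Z^c}\le(I-K)\mathbf 1$. The other terms contribute at most $8B^2+4B\|d\|_K$.

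For the last claim take $U=0$ and $U'=W$, noting that $\mathsf{res}_0=r\ge0\ge\mathsf{res}_W$. ∎

### A.4 Proof of Lemma 4

As long as $\|U-V\|\le3w$, the table in (6) satisfies
$$|q-r-\xi-\gamma\rho(U)|\le w/(8h).\tag{16}$$
Indeed, there are three errors, each at most $w/(24h)$:

- Restricting $\tau$ to the window costs $C\eta$, by (12).
- Rounding $\tau$ up to the grid costs at most $\sigma w/200$.
- The sampling error is controlled by Hoeffding's inequality, since the integrand is bounded by $4w$.

Initially $W+w\le U\le W+3w$. By monotonicity and induction, after $i$ iterations
$$\widetilde W-w/8\le U\le\widetilde W+w/8+4w(1-1/h)^i.$$
The iterates decrease, so they stay within $2w$ of $V$, and (16) continues to apply. At $i=\lceil3h\rceil$ we get $\|U-W\|\le w/2$.

In particular, every coordinate has strictly decreased. At the last decrease at $s$, the new value equals $\max_aq(s,a)$, computed from an iterate that dominates the final one. Monotonicity and (16) give the residual bound. ∎

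### A.5 Proof of Lemma 5

Write $b=b_U$. We first show that $\|b\|_K\le Ch$ in each of two situations:

(i) $\mathsf{res}_U\ge-\kappa b$ along $\pi$ on $Z$;

(ii) $\pi=\pi^\star$ and $\mathsf{res}_U\le\kappa b$ along $\pi$ on $Z$.

Take $d=C(\Delta/h+\kappa b)$. By (13), Lemma 3 applies in case (i) to the pairs $(U,W)$ and $(U,\overline W)$. In case (ii), where $\mathsf{res}_W=0$ along $\pi$, it applies to $(W,U)$ and $(W,\overline W)$. Any one of the three variances in brackets is at most twice the sum of the other two. Thus
$$\|b\|_K\le Ch+\frac{Ch}{\Delta^2}\big(\Delta^2+\Delta\kappa\|b\|_K\big)\le Ch+Cm\kappa\|b\|_K.$$
For small $c_1$ the last term is absorbed, which proves the claim.

For (a), let $Z$ contain all states and use the minimizers for $W^{\pi,\sigma}$. Then $x=U-W^{\pi,\sigma}$ satisfies $x\le Kx+\kappa b^\pi$, and (i) applies.

For (b), first take $\pi$ greedy for $q$, the set $Z=\{U\le\max_aq\}$, and the minimizers for $W$. Outside $Z$ we have $U=\overline W-3\Delta\le W$. So $x=U-W$ satisfies $x\le Kx+\kappa b^\pi$, and (i) applies.

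Next take $\pi^\star$, the set $Z=\{U\ge\max_aq\}$, and the minimizers for $U$. Outside $Z$ we have $U=\overline W+3\Delta\ge W$. The same inequality holds for $x=W-U$, and (ii) applies.

Hence $\|U-W\|\le C\kappa h<\Delta$, so the clipping is inactive. Finally $b\le Ch$ entrywise, which gives the bound on $q$. ∎

## Appendix B. Proof of Theorem 2

We hide independent bits in the kernel, so that each test level reads one bit at every decision state.

Put $p=\underline\sigma/2$ and $\lambda=(1-\gamma)/\gamma\le4p$. Only levels $\sigma\in[2p,5p/2]$ are used. Let $k=2^D\in[150m,300m)$ and $A'=\lfloor A/2\rfloor$. By (9), $Dp$ is as small as we need.

We use rewards in $[-1,1]$. The map $r\mapsto(1+r)/2$ restores the usual range and halves all differences of values.

**Step 1: elementary states.** A restart state $s_\top$ has reward $\gamma$ and moves with probability $p$ to a uniformly chosen other state. Every other state moves to $s_\top$ with probability $p$ under every action. All unspecified probability is a self-loop, and unused actions copy an existing one.

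Consider a state with reward $\gamma\varrho$ and exit probabilities $p_i$ to states $s_i$. Suppose trimming leaves $p_i'$ of each exit and removes $d$ from the self-loop. Then (5) reads
$$W(s)=\frac{\varrho+\sum_ip_i'W(s_i)}{\lambda+\sum_ip_i+d}.\tag{17}$$
We verify below that $s_\top$ has the largest value, so nature always deletes the exit to it. For nonnegative $\varrho$ and nonnegative input values, (17) gives:

| State | $\varrho$ | Exits other than $s_\top$ | Value |
|---|---|---|---|
| zero state | $0$ | none | $0$ |
| first source | $\varrho$ | none | $\varrho/(\lambda+\sigma)$ |
| second source | $\varrho$ | $p$ to the zero state | $\varrho/(\lambda+\sigma+p)$ |
| min gate | $0$ | $p$ to each of two inputs | $\frac{3p-\sigma}{\lambda+3p}\cdot\min$ |
| max gate | $0$ | $14Dp$ to the input chosen by the action | $\big(1-\frac{\lambda+\sigma}{\lambda+p+14Dp}\big)\cdot\max$ |

Define the coordinate
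$$x(\sigma)=\frac12\log\frac{\lambda+\sigma+p}{\lambda+\sigma}.$$
We have $1<e^x\le1.23$ and $|x'|\ge1/(100p)$. So $x$ covers an interval of length at least $1/200$, with left endpoint $x_{\min}$.

A *tent* with center $x_0$ and height $y\le2$ is a min gate over a first source with $\varrho=ye^{-x_0}/40$ and a second source with $\varrho=ye^{x_0}/40$. Its value is a common factor times $ye^{-|x-x_0|}$. A network of $D$ layers of max gates over tents therefore has root value
$$\Lambda(\sigma)\max_{\text{reachable tents}}ye^{-|x-x_0|}.$$
Each max gate multiplies by at least $1-1/(2D)$, which gives $\Lambda\ge10^{-4}/p$. All these states have values in $[0,1/(16(\lambda+\sigma))]$.

**Step 2: oscillating values.** Put $\ell=1/(200k)$ and $\alpha=\ell/8$. The *test levels* are given by
$$x_{j,i}=x_{\min}+\ell\Big(j+\frac i{4A'}\Big),\qquad0\le j<k,\quad0\le i<A'.$$
Identify $j$ with its binary digits, and put $\chi_v(j)=(-1)^{\langle v,j\rangle}$ for $v\in\{0,1\}^D$.

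We build a network with $2k$ nodes in each layer. For $u=\pm1$, node $(j,u)$ in layer $0$ is a tent with center $x_{j,0}$ and height $1+u\alpha$. Node $(v_1,\dots,v_n,j_{n+1},\dots,j_D,u)$ in layer $n$ is a max gate over the two nodes
$$\big(v_1,\dots,v_{n-1},j_n,\dots,j_D,\ u(-1)^{v_nj_n}\big),\qquad j_n\in\{0,1\}.$$
Call the roots $y_{v,u}$. At $x_{j,i}$, tent $j$ is closer than any other by at least $\ell/2$, and $e^{\ell/2}\ge(1+\alpha)/(1-\alpha)$. Hence
$$W(y_{v,u})=\Lambda e^{-i\ell/(4A')}\big(1+\alpha u\chi_v(j)\big).\tag{18}$$

For each $i'<A'$, let $z_{i'}$ be the root of a binary tree of max gates over $k$ tents of height $2$, with centers $x_{0,i'},\dots,x_{k-1,i'}$. At $x_{j,i}$,
$$W(z_{i'})=2\Lambda e^{-|i-i'|\ell/(4A')}.\tag{19}$$
This exceeds every value in (18).

So far we have used at most $Ck(A+\log k)\le S/2$ states. All remaining states are *decision states*.

**Step 3: hiding the bits.** Let $X_{s,i,j}$ be independent uniform signs, indexed by decision states $s$, $i<A'$ and $j<k$. Put
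$$\theta=C_1k(1-\gamma)\varepsilon$$
for a large constant $C_1$. If $c_0$ is small enough, (9) gives $\theta\sqrt k\le1$ and $\theta\le1/(4A')$.

For fixed $(s,i')$, let
$$F(v)=\theta\sum_jX_{s,i',j}\chi_v(j),\qquad\overline F=\frac1k\sum_v|F(v)|.$$
Parseval's identity gives $\frac1k\sum_vF(v)^2=\theta^2k$, so $\overline F\le1$. For $\omega=\pm1$, define a distribution on the roots $y_{v,u}$ by
$$\nu_{s,i',\omega}(v,u)=\frac{1-\overline F+2(u\omega F(v))_+}{2k}.$$
Orthogonality of the characters gives
$$\sum_{v,u}\nu_{s,i',\omega}(v,u)\,u\chi_v(j)=\omega\theta X_{s,i',j},\qquad\chi^2(\nu_{s,i',\omega}\,\|\,\mathrm{uniform})\le2\theta^2k.\tag{20}$$

Decision state $s$ has $\varrho=-1/4$ and actions $(i',\omega)$. Such an action moves to $z_{i'}$ with probability $2p$, and to a draw from $\nu_{s,i',\omega}$ with probability $p$. Nature deletes the exit to $s_\top$ and spends the remaining $\sigma-p$ on $z_{i'}$. Thus
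$$W(s)=\max_{i',\omega}\frac{-\frac14+(3p-\sigma)W(z_{i'})+p\,\nu_{s,i',\omega}W}{\lambda+4p}.\tag{21}$$
These values lie in $[-1/(16p),0)$. By (17),
$$W(s_\top)\ge\frac{15/16}{\lambda+p+\sigma}>\frac1{16(\lambda+\sigma)}.$$
All the orderings assumed in trimming are therefore correct at the test levels. By uniqueness, the displayed values solve (5).

**Step 4: a good answer reveals the bits.** Fix the test level $x_{j,i}$. By (18) and (20), the last term in the numerator of (21) is
$$p\Lambda e^{-i\ell/(4A')}(1+\alpha\theta\omega X_{s,i',j}).$$
By (19), choosing $i'\ne i$ lowers the middle term by at least $p\Lambda\alpha/A'\ge4p\Lambda\alpha\theta$.

The best action is therefore $(i,X_{s,i,j})$. Any other action lowers the fraction in (21) by at least $\Lambda\alpha\theta/8$. All decision states have the same optimal value, and this value is $\min W$.

Suppose $\pi$ takes a wrong action at $s$. Nature can trim as above, and $W^{\pi,\sigma}\le W$ at all exits. Hence
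$$\min W^{\pi,\sigma}\le W^{\pi,\sigma}(s)\le\min W-\Lambda\alpha\theta/8.$$
By Lemma 1, the loss in robust value is at least
$$\frac{\gamma\sigma}{1-\gamma}\cdot\frac{\Lambda\alpha\theta}8\ge\frac{\theta}{Ck(1-\gamma)}>4\varepsilon,$$
for large $C_1$. So an $\varepsilon$-optimal policy at this level determines every $X_{s,i,j}$.

For Q-functions, let both actions $(i',\pm1)$ use $\nu_{s,i',+1}$. Then $W(s)$ takes one of two known values, according to $X_{s,i,j}$. They differ by at least $\Lambda\alpha\theta/8$, which exceeds $4\varepsilon$ when $p=(1-\gamma)/2$. If $W(s)$ is the lower value, it equals $\min W$. Otherwise $\min W$ is no smaller than that value. By Lemma 1, comparing $\max_a\widehat Q(s,a)$ with a known threshold determines the bit.

**Step 5: counting information.** There are $n\ge SAk/6\ge25SAm$ hidden bits. Condition on the learner's internal randomness. Let $Y$ consist of its summary and the trajectory of Phase II. The joint law of $(X,Y)$ does not depend on $\sigma$.

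By Step 4, each bit can be predicted from $Y$ with probability at least $2/3$. Fano's inequality and independence give $I(X;Y)\ge0.08n$ bits.

In the other direction, compare each transition with the kernel in which every $\nu$ is uniform. By (20), the KL divergence is at most $2p\theta^2k$ nats. The chain rule gives
$$I(X;Y)\le mSA+\log_2S+3T_2\,p\,\theta^2k.$$
The first two terms total at most $0.06n$. Therefore
$$T_2\ge\frac{SA}{Cp\theta^2}\ge\frac{c_0SAN_{\underline\sigma}}{m^2}.$$

It remains to check the behavior chain. Every row puts mass at least $p$ on $s_\top$, so $t_{\mathsf{mix}}\le C/p$. The state $s_\top$ has stationary probability $1/2$. Each other state receives flow at least $p/(2S)$ and is left with probability at most $15Dp$. Hence $\mu_{\mathsf{min}}\ge1/(30DSA)$. ∎

## Appendix C. Proof of Theorem 3

Select $\overline W$, $t$ and $g$ as in Algorithm 2, without rounding $\sigma$. Run the stages of Algorithm 1 at level $\sigma$, starting from $V=\overline W$ and $w=2\Delta$, for as long as $w\ge C_*\eta h$. We show that $\|V-W\|\le w$ is preserved, so that $\|V-\overline W\|\le3\Delta$ throughout. Replace the long rounds by rounds of size
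$$n'=\lceil C\iota(h/(m\eta)^2+h^2)\rceil,$$
and make the following three changes.

**Thresholds.** Bisect only the interval $[t-4\Delta,t+3\Delta]$. The tail probability of $V$ is at least $\sigma-\zeta$ at its left end and at most $\sigma+\zeta$ at its right end. The output $t'$ satisfies (11) with $m\zeta$ in place of $\zeta$. In the proof of Lemma 2, this weaker slope bound is needed only over a length $7\Delta$. The loss is at most $7\Delta m\zeta+Ch\zeta\le C\eta$, so (12) holds for $t'$.

**Averages.** Call Sweep with $t'$ and
$$g'=g+\widehat P(V\wedge t'-\overline W\wedge t).$$
The integrand is bounded by $4\Delta$ and equals $V-\overline W$ outside an event of probability $C/h$. Its standard deviation is thus at most $\sqrt{\mathsf{Var}(W-\overline W)}+w+C\Delta/\sqrt h$. Bernstein's inequality and (14) give
$$|\xi|\le\kappa\Big(1+\frac{\mathsf{Var}(W)}h+\frac{h\,\mathsf{Var}(W-\overline W)}{\Delta^2}\Big),\qquad\kappa=C\eta+c_2w/h,$$
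where $c_2$ can be made arbitrarily small through the constant in $n'$.

Apply Lemma 5(b) to the clipped Bellman equation with rewards $r+\xi$. The clipping is inactive, so its solution is $\widetilde W$, and $\|\widetilde W-W\|\le C\kappa h\le w/8$. Lemma 4 continues the induction.

**Policy.** In the last stage, run Sweep upward. Start from $V-2w$, update by $U\leftarrow\max\{U,\max_aq\}$, and let $\widehat\pi(s)$ be the action responsible for the last increase at $s$. The proof of Lemma 4, with the inequalities reversed, gives $\|U-W\|\le w/2$ and $\mathsf{res}_U\ge-w/(8h)-|\xi|$ along $\widehat\pi$.

Now $w\le2C_*\eta h$, so Lemma 5(a) gives $W^{\widehat\pi,\sigma}\ge W-C\eta h$. By (16), one more evaluation of the table in (6) estimates $q^\sigma$ within $C\eta h$. Lemma 1 then yields (3).

The procedure keeps a constant number of tables. It uses $O(\iota^2)$ rounds of size $n'$ and $O(h\iota)$ rounds of size $O(\iota h^2)$, which gives the stated bound. ∎

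## References

- Agarwal, A., Kakade, S., and Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Ball, K. and Pajor, A. (1990). The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*.
- Barreto, A., et al. (2017). Successor features for transfer in reinforcement learning. *NeurIPS*.
- Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- Jiao, Y. and Li, G. (2026). Provably efficient Q-learning for robust reinforcement learning. arXiv:2610.35656.
- Kremer, I., Nisan, N., and Ron, D. (1999). On randomized one-round communication complexity. *Computational Complexity*.
- Li, G., Shi, L., Chen, Y., Chi, Y., and Wei, Y. (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*.
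- Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. (2021). Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. *IEEE Transactions on Information Theory*.
- Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*.
- Rakhsha, A., Wang, A., Ghavamzadeh, M., and Farahmand, A. (2022). Operator splitting value iteration. *NeurIPS*.
- Richens, J., et al. (2025). General agents need world models. *ICML*.
- Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M., and Chi, Y. (2023). The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.
- Sidford, A., Wang, M., Wu, X., Yang, L. F., and Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- Strehl, A. L., Li, L., Wiewiora, E., Langford, J., and Littman, M. L. (2006). PAC model-free reinforcement learning. *ICML*.
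- Wainwright, M. J. (2019). Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697.
- Wang, S., Si, N., Blanchet, J., and Zhou, Z. (2024). Sample complexity of variance-reduced distributionally robust Q-learning. *JMLR*.
- Wang, S. and Zhang, Z. (2026). Central limit theorem for two-time-scale approximate distributionally robust RL. arXiv:2605.08417.
- Wang, Y., Deng, Z., Bastian, N. D., and Zou, S. (2026). Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.
- Yang, W., Wang, H., Kozuno, T., Jordan, S. M., and Zhang, Z. (2023). Robust Markov decision processes without model estimation. arXiv:2302.01248.
- Yang, Y., Chen, Y., and Chi, Y. (2026). Robust average-reward Markov decision processes: Minimax-optimal learning via plug-in reductions. arXiv:2608.06545.
- Zurek, M. and Chen, Y. (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.
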